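# Bayesian Nonparametric Global-local Clustering When the Dimension Exceeds the Sample Size: Sharp Posterior Contraction Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global-local clustering of functional data assigns an independent Dirichlet process to each wavelet resolution and another to the error covariance. Yao and Kundu (2024) designed this prior for $n$ functions observed at $L\gg n$ points, but their consistency theorem keeps $L$ fixed and gives no rate. We prove a posterior risk bound that holds for every $n$ and $L$. We then allow arbitrary mixing distributions at each resolution, subject to Besov smoothness $s$, together with unknown low-rank correlated errors. With sparse base measures that do not depend on $s$ or $n$, the posterior contracts at rate $n^{-\gamma(s)}\log^{5/2}(nL)$, where
$$\gamma(s)=\min\Big\{\frac{s}{2s+1},\ \frac{4s+2}{8s+9}\Big\}.$$
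This exponent is exact. It is minimax for $s\le2$, and for $s>2$ the posterior loses a power of $n$. We also show that the original Laplace base measure is inconsistent when $L\asymp n^b$ with $b>1$.

## 1 Introduction

Curves, images and spatial expression profiles are often recorded at many more points than there are subjects. Bayesian methods for clustering such data usually place a mixture prior on basis coefficients. Global methods give each function a single label (Ray and Mallick, 2006), and Chandra et al. (2023) showed that global partitions can degenerate as the dimension grows.

Local methods give separate labels to individual coefficients (Dunson, 2009; Suarez and Ghosal, 2016), at a much higher computational cost. Yao and Kundu (2024) proposed a compromise, the product of Dirichlet process (DP) mixture for functional data (fPDPM). It uses one label per wavelet resolution and one for the error covariance. Their main theorem asserts strong posterior consistency under four tail conditions on the base measures.

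The available theory leaves three questions open: (1) whether consistency survives when $L$ exceeds $n$; (2) how fast the posterior contracts; and (3) whether that speed is optimal. The results of Shen et al. (2013), Canale and De Blasi (2017) and Kundu and Lukemire (2024) hold the dimension fixed. Bariletto and Walker (2026) remove several prior restrictions for univariate location mixtures. For nonparametric mixing distributions in dimension $L$, the squared Hellinger bounds $(\log n)^{L+1}/n$ of Saha and Guntuboyina (2020) and $(\log n)^L/n$ of Wang and Li (2026) are uninformative once $L$ is of order $\log n$. The high-dimensional rates of Doss et al. (2023) and Yao, Xie and Xu (2022) concern finite mixtures.

This article answers all three questions. With a spike at zero added to the base measures, the fPDPM posterior contracts at a polynomial rate, and $L$ enters only through a logarithm. The mixing distributions of the coefficients need not be discrete. We determine the exponent for every smoothness $s$ and find a transition at $s=2$. The transition arises because three moments of a distribution on $\mathbb R^d$ can be reproduced with about $d^2$ atoms, whereas four moments may require about $d^4$. To our knowledge, these are the first contraction rates for DP mixtures with nonparametric mixing distributions when $L\gg n$.

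Section 2 describes the model and states the results, and Section 3 discusses their scope. The Supplementary Material contains the proofs (Section A1) and additional lemmas (Section A2).

## 2 Methodology

### 2.1 Functional Data and Basis Expansion

We observe $n\ge2$ independent functions at $L=2^{J+1}$ points. The discrete wavelet transform is orthogonal and preserves all distances between densities used below, so we work in wavelet coordinates. Level $j$ consists of the coordinates $l$ with $2^j<l\le2^{j+1}$, and level $-1$ is the scaling coordinate. The model is
$$y_i=\beta_i+\epsilon_i,\qquad \beta_i=(0,\beta_{i0},\dots,\beta_{iJ}),\qquad \epsilon_i\sim N_L(0,\Sigma_i),\qquad \Sigma_i=\Lambda_i\Lambda_i^T+\sigma_i^2I,$$
where $\beta_{ij}\in\mathbb R^{2^j}$ and $\Lambda_i$ is $L\times L$. An unstructured covariance is included by taking $\sigma^2$ to be its smallest eigenvalue and $\Lambda=(\Sigma-\sigma^2I)^{1/2}$.

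The blocks $\beta_{ij}\sim P_j$ and the pair $(\Lambda_i,\sigma_i)\sim P_\Sigma$ are independent. Thus $y_i$ has density
$$f_P(y)=\int\phi_\Sigma(y-\beta)\,dP_0(\beta_0)\cdots dP_J(\beta_J)\,dP_\Sigma(\Lambda,\sigma).$$

For $s>0$, $R\ge1$ and an integer $K\ge1$, let $\mathcal F_L(s,R,K)$ be the class of densities $f_P$ such that:

* each $P_j$ is an arbitrary distribution on the ball $\{\|\beta_j\|\le R2^{-js}\}$;
* $P_\Sigma$ has at most $K$ atoms. For each atom, $R^{-1}\le\sigma\le R$, only the first $K$ columns of $\Lambda$ can be nonzero, and the rows of $\Lambda$ at level $j$ have Frobenius norm at most $R2^{-js}$ for every $j\ge-1$.

The random functions and the factor loadings therefore lie in a ball of the Besov sequence space $b^s_{2,\infty}$.

### 2.2 Product of Dirichlet Process Prior

Write $\mathcal J=\{0,\dots,J,\Sigma\}$. The fPDPM prior $\Pi$ takes $P_j\sim\mathrm{DP}(\alpha_j,P_j^*)$ independently for $j\in\mathcal J$. Equivalently,
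$$P_j=\sum_{h\ge1}w_{jh}\delta_{u_{jh}},\qquad w_{jh}=\nu_{jh}\prod_{e<h}(1-\nu_{je}),$$
with independent $\nu_{jh}\sim\mathrm{Beta}(1,\alpha_j)$ and $u_{jh}\sim P_j^*$ (Sethuraman, 1994). We regard $\Pi$ as a law on these weights and atoms. Throughout, $A^{-1}\le\alpha_j\le A$ for a constant $A\ge1$. The *sparse fPDPM* uses the following base measures.

**Priors on basis coefficients.** Under $P_j^*$ the coordinates are independent. Coordinate $l$ is zero with probability $1-l^{-2}$ and otherwise has a fixed Laplace distribution. Level-dependent spikes of this kind were used by Suarez and Ghosal (2016).

**Priors on covariances.** Under $P_\Sigma^*$ the entries of $\Lambda$ are independent. Entry $(l,r)$ is zero with probability $1-(2lr)^{-2}$ and otherwise has a fixed Laplace distribution. Independently, $\sigma^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma)$.

### 2.3 Theoretical Results

Let $f_0$ be the true density, $E_0$ the expectation under it, and $\Pi_n$ the posterior. The Hellinger distance, $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, satisfies $d_H^2\le\|f-g\|_1\le2d_H$. Put $\ell=\log(nL)$ and
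$$\mathcal R_n(f_0)=E_0\int d_H^2(f_P,f_0)\,d\Pi_n,\qquad \mathcal K_n=\inf_{t>0}\big[nt-\log\Pi\{KL(f_0;f_P)\le t\}\big].$$
Finally, let
$$s_*=\min\{s,(4s+2)/5\},\qquad \gamma(s)=\frac{s_*}{2s_*+1}=\begin{cases}s/(2s+1),&s\le2,\\ (4s+2)/(8s+9),&s>2.\end{cases}$$
Positive constants $c,C$ may change between lines. They may depend on $s,R,K$, the hyperparameters and the exponent $b$ below, but not on $n$, $L$ or $f_0$.

We begin with the prior support.

**Lemma 1.** *For the sparse fPDPM and every $f_0\in\mathcal F_L(s,R,K)$, we have $\mathcal K_n\le Cn^{1/(2s_*+1)}\ell^4$.*

The proof is in Section A1.1. To pass from the prior to the posterior, we use a version of the arguments of Barron and Cover (1991), Walker (2004) and Zhang (2006).

**Lemma 2.** *Let $\Pi$ be any prior with $\mathcal K_n<\infty$.*

*(a) For every measurable function $g\ge0$ of the parameter, $E_0\int g\,d\Pi_n\le\mathcal K_n+\log\int e^g\,d\Pi$.*

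*(b) Let $(B_i)$ be a countable measurable partition of the parameter space, and let $\kappa_i\ge0$ satisfy $\sum_ie^{-\kappa_i}\le2$. Let $t_i$ be the Hellinger distance from $f_0$ to the set of mixtures of densities from $B_i$. Then*
$$nE_0\sum_it_i^2\,\Pi_n(B_i)\le\mathcal K_n+\log2+E_0\sum_i\kappa_i\Pi_n(B_i).$$

Regard an atom $u$, either $\beta_j$ or $(\Lambda,\sigma)$, as an array of real numbers. Define its size, and the exponential moments of the size, by
$$\mathrm{sz}(u)=1+\sum_{i:\,u_i\ne0}\{1+\ell^{-1}\log(1+|u_i|)\},\qquad M(\tau)=\sum_{j\in\mathcal J}\int e^{\tau\,\mathrm{sz}(u)}\,dP_j^*(u).$$
The next bound applies to general base measures.

**Theorem 1.** *Suppose that $P_\Sigma^*(\sigma^{-1}>z)\le A\exp(-z^{1/A})$ for all $z>0$. Then for every $n$, $L$, $f_0$ and $0<\tau\le\ell$,*
$$\mathcal R_n(f_0)\le\frac{C\ell}{\tau n}\{\mathcal K_n+\ell M(\tau)\},$$
*where $C$ depends only on $A$.*

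Our main result identifies the exponent of the contraction rate.

**Theorem 2.** *Let $\Pi$ be the sparse fPDPM and write $\mathcal F=\mathcal F_L(s,R,K)$.*

*(i) For every $n$ and $L$,*
$$\sup_{f_0\in\mathcal F}\mathcal R_n(f_0)\le Cn^{-2\gamma(s)}\ell^5.$$

*(ii) Let $s>2$ and $n\le L\le n^b$ for a fixed $b$. There are densities $f_0=f_{0,n}\in\mathcal F$ for which*
$$E_0\Pi_n\big(\|f_P-f_0\|_1\le cn^{-\gamma(s)}\ell^{-4s-7}\big)\to0.$$

*(iii) For every $s>0$, all large $n$ and all $L\ge n$, the minimax risk satisfies*
$$cn^{-2s/(2s+1)}\le\inf_{\hat f}\sup_{f_0\in\mathcal F}E_0d_H^2(\hat f,f_0)\le Cn^{-2s/(2s+1)}\ell^2.$$

The proofs of Theorems 1 and 2 are in Sections A1.3 and A1.4. By (i), the posterior is strongly consistent, uniformly over $\mathcal F$, whenever $\log L=o(n^{2\gamma(s)/5})$. Part (iii), applied to the posterior mean, shows that $\gamma(s)$ cannot be improved for $s\le2$. Part (ii) shows the same for $s>2$, although by (iii) another estimator is then faster by a power of $n$.

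For fixed $L$, Theorem 1 yields the following.

**Corollary 1.** *Fix $L$ and the prior, and let $f_0$ be in its Kullback–Leibler support. Suppose that the tail condition of Theorem 1 holds with $\sigma^2$ the smallest eigenvalue of $\Sigma$. Suppose also that $\|\beta_j\|$ and $\|\Sigma\|_2$ have a finite moment of some positive order under the base measures. Then $\mathcal R_n(f_0)\to0$.*

In high dimensions the spike cannot simply be omitted.

**Proposition 1.** *Let $L\asymp n^b$ with $b>1$. Suppose that the coordinates under each $P_j^*$, $0\le j\le J$, are independent with a fixed Laplace distribution, and that*
$$P_\Sigma^*\big(\|\Lambda\|_F^2\le L/n,\ 1\le\sigma\le1+n^{-1/2}\big)\ge e^{-CL}.\tag{1}$$
*Then, at $f_0=N_L(0,I)$, we have $\limsup_nE_0\Pi_n(\|f_P-f_0\|_1\le1/2)\le1/b<1$.*

Condition (1) holds for the covariance prior of Section 2.2. It also holds for the multiplicative gamma prior with the hyperparameters of Yao and Kundu (2024). There $\Lambda=G^{-1/2}\Lambda^\circ$, where $E\|\Lambda^\circ\|_F^2\le C_1L$ and $G$ is an independent gamma variable, so that $\Pr(G\ge2C_1n)\ge e^{-Cn}$.

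### 2.4 Comparison to Related Results

The consistency theorem of Yao and Kundu (2024, Supplementary Section A1) adopts four conditions from Canale and De Blasi (2017). They are an exponential tail for the largest eigenvalue of $\Sigma^{-1}$, and polynomial tails for $\|\beta_j\|$, $\|\Sigma\|_2$ and the condition number of $\Sigma$. These imply the prior assumptions of Corollary 1, which needs no assumption on the condition number. Theorem 1 therefore contains their conclusion on the Kullback–Leibler support. Theorem 2 adds growing dimension, uniformity, adaptation and the exact exponent.

The support assumption cannot be replaced by regularity of $f_0$ alone, as their support lemma would have it. Let $J\ge1$, and let the vectors $t_0,t_1$ be supported on levels 0 and 1. The characteristic function $\chi$ of every $f_P$ satisfies
$$\chi(t_0+t_1)\,\overline{\chi(t_0)\chi(t_1)}\ge0,$$
because the levels of $\beta$ are independent and the error has a positive characteristic function. This inequality passes to $L_1$ limits. It fails for $f_0=\frac12N(\mu,I)+\frac12N(-\mu,I)$ when $\mu^Tt_0=\mu^Tt_1=\pi/3$. This density meets their regularity conditions, yet no fPDPM posterior is consistent at it.

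Our approximation argument uses moment matching, as do Ghosal and van der Vaart (2001), Doss et al. (2023) and Ma et al. (2024). Carathéodory's theorem matches $k$ moments in $\mathbb R^d$ with about $d^k$ atoms, which have $d^{k+1}$ coordinates. Lemma A2 removes the extra factor $d$ for $k\le3$, up to logarithms. The proof of Theorem 2(ii) shows that this factor is unavoidable for $k=4$. That proof uses the zero set of a nonnegative polynomial to constrain the atoms, as di Dio and Kummer (2021) did for exact moment problems. Here the constraint must remain effective when the moments are only approximately matched.

## 3 Discussion

With sparse base measures, global-local clustering estimates the population distribution of smooth random functions at a rate that is almost unaffected by the number of grid points. The rate is minimax up to logarithms exactly when $s\le2$.

The results have limits. We have not optimized the logarithmic factors. The radius $R$ is fixed, so each function has a bounded total signal-to-noise ratio, and the true covariance takes finitely many values. The lower bound in Theorem 2(ii) is proved for the prior of Section 2.2, and we do not know whether other base measures can avoid it. Like the theorem of Yao and Kundu, the results concern the density and not the recovery of cluster labels.

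# Supplementary Material

## A1 Proof of Theorems

Throughout, $\zeta=1/(nL)=e^{-\ell}$. Note that $\ell>1$, $J+2\le C\ell$ and $(J+2)\zeta\le1/n$.

### A1.1 Proof of Lemma 1

Let $f_0$ have mixing distributions $P_j^0$ and $P_\Sigma^0=\sum_{a\le K}q_a\delta_{(\Lambda_a,\sigma_a)}$. Put $\sigma_*=1/(2R)$ and $c_0=3/\sigma_*^2$. Define the Hilbert space valued map
$$\Phi(\theta)=\big(c_0^{i/2}\theta^{\otimes i}/\sqrt{i!}\big)_{i\ge1},\qquad \Phi(Q)=\int\Phi\,dQ,$$
and let $\Phi_{\ge k}$ keep the components with $i\ge k$. On a ball of radius $\rho$ we have $\|\theta^{\otimes i}-\theta'^{\otimes i}\|_F\le i\rho^{i-1}\|\theta-\theta'\|$. Hence $\Phi$ is Lipschitz there, with a constant independent of the dimension. Moreover,
$$\|\Phi_{\ge k}(\theta)\|\le e^{c_0\rho^2/2}t^k\qquad\text{if }\|\theta\|\le\rho t,\quad 0<t\le1.\tag{A1}$$

**Step 1: a comparison inequality.** Suppose that $P_j\ge(1-\zeta)Q_j$ for $0\le j\le J$, where the $Q_j$ are distributions on balls of a fixed radius. Suppose also that $P_\Sigma\ge(1-\zeta)Q_\Sigma$, where $Q_\Sigma=\sum_aq_a\delta_{(\Lambda_a',\sigma_a')}$ and $\sigma_a'\ge1/R$. We claim that
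$$KL(f_0;f_P)\le C\Big\{\frac1n+\sum_{j=0}^J\|\Phi(P_j^0)-\Phi(Q_j)\|^2+\max_a\|\Sigma_a-\Sigma_a'\|_F^2\Big\}.\tag{A2}$$

The bound $f_P\ge(1-\zeta)^{J+2}f_Q$ accounts for the first term. Under both $f_0$ and $f_Q$, an observation is the sum of $\beta+\sigma_*z$, with $z$ standard normal, and an independent mixture of the laws $N(0,\Sigma-\sigma_*^2I)$. By data processing, $KL(f_0;f_Q)$ is at most the sum of the divergences for these two parts.

The first divergence is a sum over levels, and Lemma A1 bounds each summand after rescaling by $\sigma_*$. For the second, use convexity and the inequality
$$KL\{N(0,\Omega);N(0,\Omega')\}\le\tfrac12\operatorname{tr}\{(\Omega-\Omega')\Omega'^{-1}(\Omega-\Omega')\Omega^{-1}\}\le C\|\Omega-\Omega'\|_F^2,$$
valid for $\Omega,\Omega'\succeq3\sigma_*^2I$. The middle expression is the symmetrized divergence. This proves (A2).

**Step 2: approximation at each level.** Let $D=n^{1/(2s_*+1)}$ and consider a level with $d=2^j\le D$. We construct $Q_j$, with $N_j$ atoms in a ball of fixed radius, such that
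$$\|\Phi(P_j^0)-\Phi(Q_j)\|\le CD^{-s_*}.\tag{A3}$$
Since $\Phi$ is Lipschitz, we may assume that $P_j^0$ has finite support.

If $d=1$, Carathéodory's theorem matches $k=\lfloor D\rfloor$ moments with at most $2D$ atoms. The squared error is at most $4\sum_{i>D}(c_0R^2)^i/i!\le CD^{-2s}$.

If $d\ge2$, define $k$ by $d^k\le D<d^{k+1}$. For $k\le3$, Lemma A2 matches $k$ moments using atoms of norm at most $Cd^{-s}$, with $N_jd\le Cd^k\ell^3$. By (A1), the error is at most $Cd^{-s(k+1)}\le CD^{-s}$.

For $k\ge4$, put $N=\lfloor D/d\rfloor\ge d^{k-1}$. There are at most $2N$ monomials of degree less than $k$. Apply Lemma A3 to these monomials and the map $\Phi_{\ge k}$. This gives $N_j\le8N$, and by (A1) the error is at most
$$Cd^{-sk}N^{-1/2}\le Cd^{1/2-sk}D^{-1/2}.$$
If $sk<1/2$, then $d\le D$ bounds this by $CD^{-s}$. If $sk\ge1/2$, then $d>D^{1/(k+1)}$ bounds it by
$$CD^{-\frac{k}{k+1}(s+1/2)}\le CD^{-(4s+2)/5}.$$
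Thus (A3) holds in all cases.

For each $k\le3$, the sum of $d^k$ over the relevant levels is geometric and at most $2D$. Each of the other $O(\ell)$ levels has $N_jd\le CD$. Hence
$$\sum_{j:\,2^j\le D}N_j2^j\le CD\ell^3.\tag{A4}$$
For $2^j>D$, take $Q_j=\delta_0$. By (A1), the squared errors at these levels sum to at most $CD^{-2s}$.

**Step 3: the covariances.** Call $(\Lambda',\sigma')$ *close* to $(\Lambda_a,\sigma_a)$ if:

* $0\le\sigma'-\sigma_a\le\zeta/L$;
* the entries of $\Lambda'$ in the first $K$ columns and at levels with $2^j\le D$ are within $\zeta/L$ of those of $\Lambda_a$;
* all other entries of $\Lambda'$ vanish.

Then $\|\Lambda'-\Lambda_a\|_F\le\zeta+CD^{-s}$. Since $\|\Lambda_a\|_F\le C$, it follows that $\|\Sigma'-\Sigma_a\|_F\le C(\zeta+D^{-s})$.

The first two requirements concern $O(D)$ entries, and each entry meets its requirement with probability at least $e^{-C\ell}$. The third holds with probability at least $\prod_{l,r}\{1-(2lr)^{-2}\}\ge c$. So closeness has base probability at least $e^{-CD\ell}$.

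**Step 4: prior probability.** The first $N$ weights of a DP with concentration $\alpha$ have density
$$\alpha^N\Big(1-\sum_{h\le N}w_h\Big)^{\alpha-1}\prod_{h<N}(1-w_1-\dots-w_h)^{-1}.$$
The last product is at least one. Integrating, for any probability vector $(p_1,\dots,p_N)$,
$$\Pr\{w_h\ge(1-\zeta)p_h,\ h\le N\}\ge\frac{\alpha^N\zeta^{N+\alpha-1}\Gamma(\alpha)}{\Gamma(N+\alpha)}\ge e^{-CN\log(N/\zeta)}.\tag{A5}$$

Impose this event for the weights of each $Q_j$ and for $(q_a)$. At levels with $2^j\le D$, require the first $N_j$ atoms to be coordinatewise within $\zeta/L$ of those of $Q_j$. This has probability at least $e^{-C\ell}$ per coordinate. At each higher level, require the first atom to be zero, which has probability at least $1/2$. Require the first covariance atoms to be close to the true ones.

By independence and (A4), all these events hold with probability at least $e^{-CD\ell^4}$. Apply (A2) to the perturbed $Q_j$. By (A3) and the Lipschitz property of $\Phi$, we get $KL(f_0;f_P)\le C\ell D^{-2s_*}$. Since $nD^{-2s_*}=D$, we conclude that $\mathcal K_n\le CD\ell^4$. ∎

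### A1.2 Proof of Lemma 2

Let $\mathcal L=\prod_{k\le n}(f_P/f_0)(y_k)$ and $Z=\int\mathcal L\,d\Pi$. Then $E_0\mathcal L\le1$. Restricting $\Pi$ to a Kullback–Leibler ball and applying Jensen's inequality gives $-E_0\log Z\le\mathcal K_n$.

For (a), Jensen's inequality gives $\int g\,d\Pi_n\le\log\int e^g\mathcal L\,d\Pi-\log Z$. Take expectations and apply Jensen's inequality again.

For (b), assume that the right side is finite and discard cells of prior probability zero. Let $Z_i=\int_{B_i}\mathcal L\,d\Pi$. Then $Z_i/\Pi(B_i)=\prod_k(g_k/f_0)(y_k)$, where $g_k$ is the predictive density of $y_k$ given the earlier observations, under the prior restricted to $B_i$. Each $g_k$ is a mixture of densities from $B_i$, so $\int\sqrt{g_kf_0}\le1-t_i^2/2$. Successive conditioning gives
$$E_0\sqrt{Z_i}\le\sqrt{\Pi(B_i)}\,e^{-nt_i^2/2}.$$
Put $p_i=Z_i/Z$ and $a_i=(nt_i^2-\kappa_i)/2$. Since $p_i\le\sqrt{p_i}$,
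$$\sum_ip_ia_i\le\log\sum_ip_ie^{a_i}\le\log\sum_i\sqrt{Z_i}\,e^{a_i}-\tfrac12\log Z.$$
The expectation of the right side is at most $\log\sum_i\{\Pi(B_i)e^{-\kappa_i}\}^{1/2}+\mathcal K_n/2$. By Cauchy–Schwarz, this is at most $(\log2+\mathcal K_n)/2$. ∎

### A1.3 Proof of Theorem 1

We use the random truncation of Muliere and Tardella (1998). Let $H_j$ be the least $H$ with $\sum_{h>H}w_{jh}\le\zeta$. The variables $-\log(1-\nu_{jh})$ are exponential with rate $\alpha_j$, so $H_j-1$ is Poisson with mean $\alpha_j\ell$.

Call the first $H_j$ atoms *retained*. Let $\bar f_P$ be the mixture obtained by keeping them and renormalizing. Then
$$\|f_P-\bar f_P\|_1\le2(J+2)\zeta\le2/n.\tag{A6}$$
Let $S=\sum_{j\in\mathcal J}\sum_{h\le H_j}\mathrm{sz}(u_{jh})$, and let $M_j$ be the $j$th term of $M(\tau)$. By independence,
$$\log\int e^{\tau S}d\Pi=\sum_j\{\log M_j+\alpha_j\ell(M_j-1)\}\le C\ell M(\tau).$$
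Lemma 2(a) now gives
$$E_0\int S\,d\Pi_n\le\tau^{-1}\{\mathcal K_n+C\ell M(\tau)\}.\tag{A7}$$

Let $B_0$ be the event that some retained $\sigma$ is below $\zeta^{2A}$. Then $\Pi(B_0)\le(1+A\ell)Ae^{-(nL)^2}\le Ce^{-n}$. Lemma 2(a) with $g=n1_{B_0}$ gives
$$nE_0\Pi_n(B_0)\le\mathcal K_n+C.\tag{A8}$$

Partition the complement of $B_0$ into cells $B_1,B_2,\dots$ according to the following record:

* the integers $H_j$, and $\lfloor H_jw_{jh}/\zeta\rfloor$ for $h\le H_j$;
* the number and positions of the nonzero entries of each retained atom;
* the integer $\lfloor x/\zeta^{2A+1}\rfloor$ for each such entry $x$.

Encode the record using a prefix code that spends at most $C\log(2+|z|)$ bits on an integer $z$. By concavity of the logarithm, $H_j$ and the weights of $P_j$ cost at most $CH_j\ell$ bits. A count or a position costs at most $C\ell$, and an entry $x$ costs at most $C\{\ell+\log(1+|x|)\}$. The code length $\kappa_i$ therefore satisfies $\kappa_i\le C\ell S$ throughout $B_i$. With $\kappa_0=0$, Kraft's inequality gives $\sum_{i\ge0}e^{-\kappa_i}\le2$.

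Consider two points of a cell $B_i$ with $i\ge1$. For each $j$, their retained weights differ by at most $\zeta$ in total. Write a Gaussian component as $\beta+\Lambda\eta+\sigma z$, with $\eta,z$ independent standard normal vectors. Conditioning on $\eta$ shows that corresponding components differ in $L_1$ by at most
$$C\,\frac{\|\beta-\beta'\|+\|\Lambda-\Lambda'\|_F+L|\sigma-\sigma'|}{\min(\sigma,\sigma')}\le CL\zeta=\frac Cn.$$
Together with (A6), this shows that $B_i$ has $L_1$ diameter at most $C/n$. The same then holds for its set of mixtures, so $d_H^2(f_P,f_0)\le2t_i^2+C/n$ on $B_i$. On $B_0$ we use $d_H^2\le2$. Lemma 2(b) and (A8) give
$$n\mathcal R_n(f_0)\le C\Big(1+\mathcal K_n+\ell\,E_0\int S\,d\Pi_n\Big).$$
The theorem follows from (A7) and $\tau\le\ell$. ∎

### A1.4 Proof of Theorem 2

#### Part (i)

The gamma prior satisfies the tail condition of Theorem 1 for a large enough $A$. Take $\tau=\min(1,a_\sigma)$, so that $E(1+\sigma)^\tau<\infty$. An entry that is nonzero with probability $\pi$ contributes a factor of at most $1+C\pi$ to $M_j$. These probabilities have bounded sums, so $M_j\le C$ and $M(\tau)\le C\ell$. Theorem 1 and Lemma 1 prove (i).

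From (A7) we also obtain
$$E_0\int S\,d\Pi_n\le CD\ell^4,\qquad D=n^{1/(2s_*+1)}.\tag{A9}$$

#### Part (ii)

Here $s_*=(4s+2)/5$ and $\ell\asymp\log n$, and we take $n$ large. Choose $d=2^j=4m$ with $d^5\asymp D\ell^5$. Since $d^5=o(n)$, we have $j\le J$. Put
$$r=d^{-s}/2,\qquad \varepsilon=r^4m^{-2}\ell^{-5}\asymp n^{-\gamma(s)}\ell^{-4s-7}.$$
We construct $f_0\in\mathcal F$ such that
$$\|f_P-f_0\|_1\le\varepsilon\quad\Longrightarrow\quad S\ge cd^5.\tag{A10}$$
By (A9) and Markov's inequality, the expected posterior probability of this ball is then at most $C/\ell$, which proves (ii).

**Step 1: the true density.** Split $u\in\mathbb R^d$ into four blocks in $\mathbb R^m$, and let $T(u)=u^{(1)}\otimes u^{(2)}\otimes u^{(3)}\otimes u^{(4)}$. For $I=(i_1,\dots,i_4)\in\{1,\dots,m\}^4$, let $v_I=(e_{i_1},\dots,e_{i_4})$, and let $V$ be the set of these $m^4$ points. Then $T(v_I)$ is the indicator of entry $I$.

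Let $\|\cdot\|_*$ be the nuclear norm, whose unit ball is the convex hull of tensor products of four unit vectors. Put
$$\mathcal M=\{M:\|M\|_*\le m^{7/2}\ell^{-1/4}\},\qquad \psi(x)=\max\{-1,\min(x,1)\}.$$

Let $\xi_I$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for a bounded set $\mathcal M$ and a 1-Lipschitz $\psi$ with $\psi(0)=0$,
$$E\sup_{M\in\mathcal M}\Big|\sum_I\xi_I\psi(M_I)\Big|\le2E\sup_{M\in\mathcal M}|\langle\xi,M\rangle|.$$
The supremum of $|\langle\xi,M\rangle|$ over the nuclear unit ball is at most twice its maximum over products of vectors from a $1/8$-net of the sphere. There are at most $17^{4m}$ such products, and each gives a sub-Gaussian variable with parameter one. So this supremum has expectation at most $C\sqrt m$. We may therefore fix signs, not all negative, with
$$\sup_{M\in\mathcal M}\sum_I\xi_I\psi(M_I)\le Cm^4\ell^{-1/4}.\tag{A11}$$

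Let $O$ be the orthogonal Sylvester–Hadamard matrix of order $d$, whose entries are $\pm d^{-1/2}$. Let $P_j^0$ be the law of $rOu$, with $u$ uniform on $\{v_I:\xi_I=1\}$. Let all other levels be zero and let $\Sigma=I$. Since $\|rOv_I\|=d^{-s}$, this defines $f_0\in\mathcal F$.

Now suppose that $\|f_P-f_0\|_1\le\varepsilon$. In proving (A10) we may assume that $S\le d^5$. By (A6), $\|\bar f_P-f_0\|_1\le2\varepsilon$.

**Step 2: the noise level is nearly one.** There are at least $L-S\ge n/2$ coordinates at which all retained coefficients and all retained rows of loadings vanish. Let $W$ be the average of $y_l^2$ over these coordinates. Put $t=\varepsilon/d$. Since $n\varepsilon^2\asymp D\ell^{-8s-14}$ and $d^2\asymp D^{2/5}\ell^2$, we have $nt^2\ge D^{1/2}$.

By the chi-square tail bound, the event $|W-1|>t$ has $f_0$-probability at most $2e^{-cnt^2}\le\varepsilon$. Under a component of $\bar f_P$ with noise level $\sigma$, the variable $W/\sigma^2$ has the law that $W$ has under $f_0$. Hence the event has probability at least $1/2$ under each component with $|\sigma^2-1|>3t$. Such components must have total weight at most $C\varepsilon$.

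Take the marginal of $\bar f_P$ at level $j$ and replace every $\sigma$ by one. This changes it in $L_1$ by at most $C\varepsilon+Cdt\le C\varepsilon$. The resulting density $g$ is within $C\varepsilon$ of the true marginal $g_0$. It is the density of $rOu+z$, where $z$ is standard normal and independent of $u$. The law of $u$ is a mixture of at most $S^2\le n^2$ possibly degenerate Gaussian laws. Their means are $\mu=O^T\beta/r$, with $\beta$ a retained atom of $P_j$.

**Step 3: the moments nearly agree.** Apply Lemma A4 to $g$ and $g_0$. Let $E'$ denote expectation under the mixture that remains, and $E^0$ expectation under the true law of $u$.

Given $p(u)=\sum_{|\alpha|\le4}p_\alpha u^\alpha$, let $\tilde p(x)=\sum_\alpha p_\alpha r^{-|\alpha|}\mathrm{He}_\alpha(O^Tx)$, where the $\mathrm{He}_\alpha$ are the Hermite polynomials. Then $E_z\tilde p(rOu+z)=p(u)$, and the standard Gaussian $L_2$ norm of $\tilde p$ is at most $\sqrt{24}\,r^{-4}(\sum p_\alpha^2)^{1/2}$. Lemma A4 and the choice of $\varepsilon$ give
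$$|E'p(u)-E^0p(u)|\le\frac{C}{\ell m^2}\Big(\sum_\alpha p_\alpha^2\Big)^{1/2}.\tag{A12}$$

**Step 4: the components lie near $V$.** Let $\rho(u)$ be the distance from $u$ to $V$, and put
$$q(u)=\sum_{l\le d}u_l^2(u_l-1)^2+\sum_{a\le4}(\|u^{(a)}\|^2-1)^2.$$
We claim that $\rho^2+\rho^4\le Cq$. Round $u$ to a nearest point $\bar u\in\{0,1\}^d$. Then $\|u-\bar u\|^2\le4q$ and $\big|\|u^{(a)}\|-1\big|\le\sqrt q$. If $3\sqrt q<\sqrt2-1$, every block of $\bar u$ has norm one, so $\bar u\in V$ and $\rho^2\le4q<1$. Otherwise $q\ge c$, and the claim follows from $\|u\|^2\le4+4\sqrt q$.

The polynomial $q$ vanishes on $V$ and has $O(m^2)$ nonzero coefficients, all bounded. So (A12) gives
$$E'\{\rho(u)^2+\rho(u)^4\}\le C/(\ell m).$$

Fix a point $v_*\in V$. To a component with mean $\mu$, assign a nearest point $v\in V$ if $\rho(\mu)\le1$, breaking ties in a fixed way. Otherwise assign $v=v_*$. In both cases $\|\mu-v\|\le4\rho(\mu)$.

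Work for the moment within one component. A Gaussian coordinate with standard deviation $\omega>0$ lies farther than $\omega/4$ from $\{0,1\}$ with probability at least $1/2$. Summing over coordinates gives $E\|u-\mu\|^2\le32E\rho(u)^2$. It follows that $\rho(\mu)^2\le CE\rho(u)^2$, and hence $E\|u-v\|^2\le CE\rho(u)^2$. Since $u-v$ is Gaussian,
$$E\|u-v\|^4\le3(E\|u-v\|^2)^2\le CE\rho(u)^4.$$

By multilinearity, $\|T(u)-T(v)\|_*\le(1+\|u-v\|)^4-1\le C(\|u-v\|+\|u-v\|^4)$. Averaging over components, the tensor $M_1=E'\{T(u)-T(v)\}$ satisfies
$$\|M_1\|_*\le C(\ell m)^{-1/2}.$$

**Step 5: many dense atoms are needed.** Let $U$ be the set of indices $I$ for which $v_I$ was assigned to a component. Let $k\le m^4$ be the number of positive signs, and let $\mathbf 1$ be the all-ones tensor. Applying (A12) to the polynomials $\langle M,T(u)\rangle$ gives
$$\frac{\mathbf 1+\xi}{2k}=E^0T(u)=E'T(v)+M_1+M_2,\qquad \|M_2\|_F\le\frac C{\ell m^2}.$$
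The tensor $E'T(v)$ vanishes outside $U$. Since $\|\mathbf 1\|_*=m^2$, the tensor $M=2kM_1-\mathbf 1$ belongs to $\mathcal M$ for large $n$.

For $I\notin U$ we have $\xi_I-M_I=2k(M_2)_I$, and therefore $\xi_I\psi(M_I)\ge1-2k|(M_2)_I|$. As $\sum_I|(M_2)_I|\le m^2\|M_2\|_F\le C/\ell$,
$$\sum_I\xi_I\psi(M_I)\ge m^4-2|U|-Cm^4/\ell.$$
Comparison with (A11) shows that $|U|\ge m^4/4$.

Each assigned point $v\ne v_*$ comes from a different retained atom $\beta$, with $\|\beta/r-Ov\|\le1$. The vector $Ov$ has squared norm 4, and each of its squared entries is at most $16/d$. At least 3 of its squared norm must lie on the support of $\beta$, so $\beta$ has at least $3d/16$ nonzero entries. Thus $S\ge(m^4/4-1)\,3d/16\ge cd^5$, which proves (A10).

#### Part (iii)

Now put $D=n^{1/(2s+1)}$.

For the lower bound, choose a level with $D/4<d=2^j\le D/2$. For a small $c$, the class contains every $N(\beta,I)$ with $\beta_j\in\{\pm cn^{-1/2}\}^d$ and all other levels zero. The Varshamov–Gilbert bound provides at least $2^{d/8}$ such vectors at mutual Hamming distance at least $d/8$. Their squared Hellinger distances are at least a constant times $d/n$. The divergences between the corresponding laws of the sample are at most $2c^2d$. Fano's inequality gives the claim.

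For the upper bound, we use a uniform prior on a finite net, following Yang and Barron (1999). At a level with $d\le D$, define $k$ as in Step 2 of Section A1.1, using the present $D$. The first $k$ components of $\Phi(P_j^0)$ lie in a bounded subset of a space of dimension at most $2D$. The remaining components have norm at most $CD^{-s}$. Hence $e^{CD\ell}$ admissible distributions approximate every $\Phi(P_j^0)$ to within $CD^{-s}$. At higher levels use $\delta_0$.

A grid of $e^{CD\ell}$ points contains a close point, in the sense of Step 3 of Section A1.1, for every admissible covariance atom. Rounding shows that $e^{C\ell}$ probability vectors suffice to dominate $(1-\zeta)q$ for every probability vector $q$ of length $K$.

Combining these choices gives $e^{CD\ell^2}$ densities. By (A2), each $f_0\in\mathcal F$ has divergence at most $C\ell D^{-2s}$ from one of them. The uniform prior on them has $\mathcal K_n\le CD\ell^2$. Apply Lemma 2(b) with singleton cells and with $\kappa_i$ equal to the logarithm of their number. By convexity of $d_H^2$, the posterior mean has risk at most $CD\ell^2/n$. ∎

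### A1.5 Proof of Corollary 1

Kullback–Leibler support gives $\mathcal K_n/n\to0$. Take $\tau=\theta\ell$ with $0<\theta\le1$. An atom has at most $L^2+1$ entries, so
$$e^{\tau\,\mathrm{sz}(u)}\le(nL)^{\theta(L^2+2)}\big(1+\max_i|u_i|\big)^{\theta(L^2+1)}.$$
For a sufficiently small fixed $\theta$, the moment assumptions give $M(\tau)=O(\sqrt n)$. Theorem 1 then gives $\mathcal R_n(f_0)=O(\mathcal K_n/n+\ell/\sqrt n)\to0$. ∎

### A1.6 Proof of Proposition 1

Require every first weight to be at least $1-\zeta$ and every coordinate of the first coefficient atoms to lie in $[-n^{-1/2},n^{-1/2}]$. Require the first covariance atom to lie in the event in (1). By convexity in the latent factor $\eta$, these atoms satisfy
$$KL\{N(0,I);N(\beta,\Sigma)\}\le C\{\|\beta\|^2+\|\Lambda\|_F^2+L(\sigma-1)^2\}\le CL/n.$$
Thus $KL(f_0;f_P)\le CL/n$. By (1) and (A5), $\mathcal K_n\le\frac12L\log n+CL$.

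Let $B=\{\|f_P-f_0\|_1\le1/2\}$. The Poisson bound gives $\Pi(\max_jH_j>L^2)\le e^{C\ell-L^2}$. Outside this event, $\bar f_P$ has at most $L^{2(J+1)}\le e^{C\ell^2}$ component means $\beta$.

Suppose that all these means have norm above $C_1\ell$, where $C_1$ is large. The union of the half-spaces $\{y:\beta^Ty\ge\|\beta\|^2\}$ has $\bar f_P$-probability at least $1/2$. Its $f_0$-probability is at most $e^{C\ell^2-C_1^2\ell^2/2}\to0$. By (A6), this is incompatible with $B$ for large $n$.

For each fixed choice of one atom per level, $\beta$ has a density on $\mathbb R^{L-1}$ bounded by $C^L$. It therefore lies in the ball of radius $C_1\ell$ with probability at most $(C\ell/\sqrt L)^{L-1}$. A union bound gives
$$-\log\Pi(B)\ge\{\tfrac12-o(1)\}L\log L.$$
Lemma 2(a) with $g=-1_B\log\Pi(B)$ yields $E_0\Pi_n(B)\le(\mathcal K_n+\log2)/\{-\log\Pi(B)\}\le1/b+o(1)$. ∎

## A2 Additional Lemmas

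Constants in this section are absolute. We use two published inequalities.

*Hypercontractivity* (Nelson, 1973). If $g=\sum_kg_k$ is the expansion of $g$ by Hermite degree under a standard Gaussian law, then $\|g\|_q^2\le\sum_k(q-1)^k\|g_k\|_2^2$ for $q\ge2$.

*Matrix sampling* (Tropp, 2015, Corollary 6.2.1). Let $B$ be a random $d_1\times d_2$ matrix with $\|B\|_2\le b$, $\|EBB^T\|_2\le v$ and $\|EB^TB\|_2\le v$. The average $\bar B$ of $N$ independent copies satisfies
$$E\|\bar B-EB\|_2\le\sqrt{2v\log(d_1+d_2)/N}+2b\log(d_1+d_2)/(3N).$$

The first lemma is a moment comparison of the kind used by Doss et al. (2023).

**Lemma A1.** *Let $P,Q$ be distributions on the ball of radius $\rho$ in $\mathbb R^d$, and let $\phi$ be the standard normal density. Then*
$$KL(P*\phi;Q*\phi)\le e^{3\rho^2/2}\sum_{k\ge1}\frac{3^k}{k!}\Big\|\int\theta^{\otimes k}\,d(P-Q)\Big\|_F^2.$$

*Proof.* Let $\mu$ be the mean of $Q$, and let $g=(P*\phi-Q*\phi)/\phi$. Jensen's inequality gives $(Q*\phi)(x)\ge\phi(x)e^{\mu^Tx-\rho^2/2}$. Bound the divergence by the chi-square divergence and apply Cauchy–Schwarz:
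$$KL(P*\phi;Q*\phi)\le e^{\rho^2/2}\int g^2e^{-\mu^Tx}\phi\le e^{3\rho^2/2}\|g\|_{L_4(\phi)}^2.$$
Since $e^{\theta^Tx-\|\theta\|^2/2}=\sum_\alpha\theta^\alpha\mathrm{He}_\alpha(x)/\alpha!$, we have $\|g_k\|_2^2=\|\int\theta^{\otimes k}d(P-Q)\|_F^2/k!$. Apply hypercontractivity with $q=4$. ∎

**Lemma A2.** *Let $k\in\{1,2,3\}$, and let $P$ be a finitely supported distribution on the ball of radius $r$ in $\mathbb R^d$. Some distribution on the ball of radius $Cr$, with at most $Cd^{k-1}\log^3(2d)$ atoms, has the same moments as $P$ up to order $k$.*

*Proof.* For $k=1$, use the point mass at the mean. Otherwise, center, rescale and restrict to the span of the support. We may then assume that $X\sim P$ has mean zero, that $\|X\|\le1$, and that its covariance is $\Omega=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$.

Steps 1 and 2 construct a representation with at most $Cd^2\log^3(2d)$ terms,
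$$EX^{\otimes3}=\sum_aw_ax_a^{\otimes3},\qquad w_a\ge0,\quad\|x_a\|\le3,\quad\sum_aw_ax_ax_a^T\preceq C_0\Omega,\tag{A13}$$
where $C_0\ge1$. Step 3 turns it into a distribution.

**Step 1: sampling.** Put $W=\Omega^{-1/2}X$. Let $\tilde P$ have density $\|W\|^2/d$ with respect to $P$. Under $\tilde P$, the $d\times d^2$ matrix $B=d\|W\|^{-2}W(X\otimes W)^T$ satisfies $\|B\|_2\le d$, and
$$\tilde EBB^T=dE(\|X\|^2WW^T)\preceq dI,\qquad \tilde EB^TB=dE(XX^T\otimes WW^T)\preceq dI.$$
Draw $N=\lceil C_1d^2\log^3(2d)\rceil$ independent points $X_a$ from $\tilde P$, and put $w_a=d/(N\|W_a\|^2)$. Define
$$\Delta=EX^{\otimes3}-\sum_aw_aX_a^{\otimes3},\qquad G_{i,(j,l)}=\Delta_{ijl}/\sqrt{\lambda_i\lambda_l}.$$
Then $G=\tilde EB-\bar B$. A variance calculation also gives $\tilde E\|\sum_aw_aW_aW_a^T-I\|_F^2\le d^2/N$. For large $C_1$, the matrix sampling bound and Markov's inequality provide a realization with
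$$\|G\|_2\le\frac1{\sqrt d\,\log(2d)},\qquad \sum_aw_aX_aX_a^T\preceq2\Omega.$$

**Step 2: the remainder.** Let $c_{ijl}\in\{1,3,6\}$ be the number of distinct orderings of $(i,j,l)$. For $j\le l$, let $v_{jl}\in\mathbb R^d$ have $i$th entry $c_{ijl}G_{i,(j,l)}1\{i\le j\}$. Then
$$\langle\Delta,t^{\otimes3}\rangle=\sum_{j\le l}\langle\Omega^{1/2}v_{jl},t\rangle\,t_j\,\sqrt{\lambda_l}\,t_l.$$

Classify the pairs $i<j$ by the leading binary digit in which $i-1$ and $j-1$ differ, and let the pairs $i=j$ form one further class. Each of these $O(\log 2d)$ classes is a union of rectangles with disjoint rows and disjoint columns. Restricting $G$ to a class thus gives a block diagonal matrix of norm at most $\|G\|_2$. Within a class, $c_{ijl}$ depends only on the column $(j,l)$. The matrix with columns $v_{jl}$ therefore has norm at most $C\log(2d)\|G\|_2$, so
$$\sum_{j\le l}v_{jl}v_{jl}^T\preceq(C/d)I.\tag{A14}$$

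Let $b_{jl}=\|\Omega^{1/2}v_{jl}\|/\sqrt{\lambda_j}$. By the symmetry of $\Delta$,
$$b_{jl}^2\le36\sum_i\frac{\Delta_{ijl}^2}{\lambda_j\lambda_l}=36\sum_iG_{j,(i,l)}^2=36\sum_iG_{l,(i,j)}^2.$$
Every row and column of $(b_{jl})$ consequently has Euclidean norm at most $6\|G\|_2$. The numbers $\omega_{jl}=b_{jl}+1/d$ thus have row and column sums at most $C$.

The $(j,l)$ term of the cubic form equals $\lambda_j\omega_{jl}\langle x,t\rangle\langle y,t\rangle\langle z,t\rangle$, where
$$x=\frac{\Omega^{1/2}v_{jl}}{\omega_{jl}\sqrt{\lambda_j}},\qquad y=e_j,\qquad z=\sqrt{\lambda_l/\lambda_j}\,e_l.$$
These vectors have norm at most one. Moreover,
$$\sum_{j\le l}\lambda_j\omega_{jl}(xx^T+yy^T+zz^T)\preceq C\Omega.$$
For the $x$ terms this follows from (A14) and $\omega_{jl}\ge1/d$. For the $y$ and $z$ terms it follows from the row and column sums.

Sum over the four triples of signs with $\epsilon_1\epsilon_2\epsilon_3=1$. For real $a,b,c$,
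$$\sum(\epsilon_1a+\epsilon_2b+\epsilon_3c)^3=24abc,\qquad \sum(\epsilon_1a+\epsilon_2b+\epsilon_3c)^2=4(a^2+b^2+c^2).$$
So the points $\epsilon_1x+\epsilon_2y+\epsilon_3z$, with weights $\lambda_j\omega_{jl}/24$, represent $\Delta$. Together with the sampled points they give (A13).

**Step 3: a probability distribution.** Let $\rho=3C_0$. For each $x_a\ne0$, put $u_a=x_a/\|x_a\|$. Divide the mass $w_a\|x_a\|^3/(2\rho^3)$ between the points $2\rho u_a$ and $-\rho u_a$, in proportions $1/3$ and $2/3$. The resulting measure has first moment zero, third moment $EX^{\otimes3}$, and second moment
$$\Omega'=\rho^{-1}\sum_aw_a\|x_a\|x_ax_a^T\preceq\Omega.$$
Its mass is $\operatorname{tr}(\Omega')/(2\rho^2)\le1/2$.

For each eigenvalue $\nu_i$ of $\Omega-\Omega'$, with unit eigenvector $g_i$, add mass $\nu_i/8$ at each of $\pm2g_i$. This restores the second moment, leaves the odd moments unchanged, and adds mass at most $1/4$. Put the remaining mass at zero. This proves the case $k=3$. For $k=2$, use only this last construction, with $\Omega'=0$. ∎

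The next lemma combines exact constraints with the usual sampling error. It is in the spirit of balanced sampling (Deville and Tillé, 2004) and iterated randomized rounding (Bansal, 2019).

**Lemma A3.** *Let $P$ be a finitely supported distribution. Let $p_1=1,p_2,\dots,p_m$ be real functions, and let $v$ be a Hilbert space valued map with $\|v\|\le b$ on the support of $P$. For every integer $N\ge1$ there is a distribution $Q$ on at most $N+2m+3$ of the support points such that*
$$\int p_i\,dQ=\int p_i\,dP\quad(i\le m),\qquad \Big\|\int v\,d(Q-P)\Big\|\le b\sqrt{2/N}.$$

*Proof.* Assume that $b=1$. By repeating points, write $P=N^{-1}\sum_ax_a\delta_{\theta_a}$ with $0\le x_a\le1$. Define linear maps $Uy=(\sum_ay_ap_i(\theta_a))_{i\le m}$ and $Vy=\sum_ay_av(\theta_a)$. Choose $y$ to maximize $\|y\|^2$ over the compact set
$$\{y:0\le y_a\le1,\ Uy=Ux,\ \|V(y-x)\|^2\le2\|y\|^2\},$$
which contains $x$.

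Let $F=\{a:0<y_a<1\}$, and suppose that $|F|\ge2m+4$. Consider the vectors $z$ supported on $F$ with
$$Uz=0,\qquad \langle z,y\rangle=0,\qquad \langle Vz,V(y-x)\rangle=0.$$
They form a space of dimension at least $|F|/2$. The quadratic form $\|Vz\|^2$ has trace at most $|F|$ on this space, so the space contains a unit vector with $\|Vz\|^2\le2$. For small $t>0$, the point $y+tz$ is feasible and has larger norm, a contradiction.

Thus $|F|\le2m+3$. Since $\sum_ay_a=N$, at most $N$ coordinates equal one, and $\|y\|^2\le N$. Take $Q=N^{-1}\sum_ay_a\delta_{\theta_a}$. ∎

**Lemma A4.** *Let $g$ be a mixture of at most $n^2$ Gaussian densities on $\mathbb R^d$, and let $g_0=Q*\phi$ with $Q$ supported on the unit ball. Suppose that $\|g-g_0\|_1\le\varepsilon$, where $1/n\le\varepsilon\le c$ for a small enough $c$. Then deleting some components of $g$ and renormalizing gives a density $g'$ such that*
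$$\Big|\int p\,(g'-g_0)\Big|\le C\varepsilon(\log n)^4\|p\|_{L_2(\phi)}$$
*for every polynomial $p$ of degree at most four.*

*Proof.* For a Gaussian law $\nu$, write $\|p\|_\nu$ for the $L_2(\nu)$ norm. After an affine change of variables, hypercontractivity gives $\|p\|_{L_q(\nu)}\le(q-1)^2\|p\|_\nu$. Put $B=e(1+4\log n)^2$. Markov's inequality with $q=2+4\log n$ and the Paley–Zygmund inequality give
$$\nu(|p|>B\|p\|_\nu)\le n^{-4},\qquad \nu(|p|\ge\|p\|_\nu/2)\ge c_1,$$
where $c_1=(3/4)^29^{-4}$. If $\nu=N(\theta,I)$ with $\|\theta\|\le1$, Cauchy–Schwarz gives $\|p\|_\nu^2\le e^{1/2}\|p\|_{L_4(\phi)}^2$. Hence $\|p\|_\nu\le12\|p\|_\phi$ for every component of $g_0$.

Delete a component $\nu$ of $g$ if some polynomial $p_\nu$ of degree at most four has $\|p_\nu\|_\phi=1$ and $\|p_\nu\|_\nu>24B$. Choose one such polynomial for each deleted component. The union of the sets $\{|p_\nu|>12B\}$ has $g_0$-probability at most $n^{-2}$, and probability at least $c_1$ under every deleted component. The deleted weight is therefore at most $2\varepsilon/c_1$, and $\|g'-g_0\|_1\le C\varepsilon$.

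Now let $\|p\|_\phi=1$. Every component $\nu$ of $g'$ or $g_0$ has $\|p\|_\nu\le24B$. By Cauchy–Schwarz,
$$\int|p|\,1\{|p|>24B^2\}\,d\nu\le24Bn^{-2}.$$
Consequently, $|\int p\,(g'-g_0)|\le24B^2\|g'-g_0\|_1+48Bn^{-2}\le C\varepsilon(\log n)^4$. ∎

## References

Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proc. 51st ACM STOC*.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* 23.

Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *J. Mach. Learn. Res.* 24.

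Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

di Dio, P. J. and Kummer, M. (2021). The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Math. Ann.* 380.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

Dunson, D. B. (2009). Nonparametric Bayes local partition models for random effects. *Biometrika* 96.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Kundu, S. and Lukemire, J. (2024). Flexible Bayesian product mixture models for vector autoregressions. *J. Mach. Learn. Res.* 25.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

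Muliere, P. and Tardella, L. (1998). Approximating distributions of random functionals of Ferguson–Dirichlet priors. *Canad. J. Statist.* 26.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Ray, S. and Mallick, B. (2006). Functional clustering by Bayesian wavelet methods. *J. R. Stat. Soc. B* 68.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.

Suarez, A. J. and Ghosal, S. (2016). Bayesian clustering of functional data using local features. *Bayesian Anal.* 11.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

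Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Yao, D., Xie, F. and Xu, Y. (2022). Bayesian sparse Gaussian mixture model in high dimensions. arXiv:2207.10301.

Yao, T.-H. and Kundu, S. (2024). Bayesian nonparametric global-local clustering of high-dimensional functions. arXiv:2412.09792.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
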